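# How Rich Are Rich Features? Minibatch Order and the Space-Time Spectrum of $L$-Layer Infinite-Width Neural Networks under $\mu$P

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Maximal Update parametrization ($\mu$P), the features of an infinitely wide network are linearly independent across samples and training steps. This holds for both full-batch and stochastic gradient descent (SGD). We show that the degree of independence differs greatly between the two. For every minibatch schedule, we find the exact order, as the learning rate $\eta$ tends to zero, of every singular value of the space-time feature matrix and of the hidden weight updates. The exponents depend only on the schedule. After $T$ steps, the smallest feature singular value is $\Theta(\eta^T)$ for full-batch descent and $\eta^{\Theta(\log T)}$ for random minibatches. The separation persists when $T\to\infty$ with $\eta T$ of constant order. For most learning rates, at precision $\exp(-\Theta(\log^2T))$, full-batch descent produces only $\operatorname{polylog}T$ independent features, while SGD produces $T/\operatorname{polylog}T$.

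## 1 Introduction

Infinite-width limits give an exact description of neural network training. In the kernel limit the hidden features are frozen (Jacot et al., 2018), whereas under $\mu$P they move in every layer (Yang & Hu, 2021). Chen, Yang, Zhao and Gu (2025) proved that these moving features stay linearly independent. Their proof shows that every step contributes new directions, and they illustrate this by plotting the smallest eigenvalue of a joint space-time Gram matrix.

Their argument does not measure the new directions, and it draws no distinction between full batches and minibatches. This leads us to ask:

> *How large are the new feature directions created by training, and does their size depend on the order in which the data are presented?*

Our contributions are as follows.

- We determine the order in $\eta$ of every singular value of the space-time feature matrix and of the hidden weight updates. The result covers every depth and schedule, and training may start from a pretrained checkpoint.
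- We evaluate the exponents for standard schedules. The largest is linear in $T$ for full-batch and cyclic training, and logarithmic in $T$ for random minibatches and random reshuffling. Omitting a single random sample at each step already gives the logarithmic order, which no schedule can improve.
- We prove the separation for runs of $T\asymp1/\eta$ steps. In this regime random sampling is again optimal, up to a constant in the exponent.

**Notation.** We write $\|\cdot\|_p$ for the $L^p$ norm, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $g\otimes x$ for the operator $v\mapsto\langle x,v\rangle g$. Positive constants $c,C$ depend only on the data, loss, activation and depth, and may change between occurrences.

## 2 Related Work

**Feature learning at infinite width.** The limiting dynamics come from Tensor Programs (Yang & Hu, 2021) and dynamical mean field theory (Bordelon & Pehlevan, 2022). Operator forms of the limit appear in Yang & Littwin (2023), Chizat et al. (2024) and arXiv:2612.28452. The closest work is Chen et al. (2025), whose filtration and four-step induction we adapt.

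**Spectra of weight updates.** Lauditi et al. (2026) compute the outliers of trained $\mu$P weight matrices. They remark that the learned subspace typically stays low-dimensional although the number of rank-one updates grows. Xu et al. (2026) identify low-dimensional training subspaces for smooth activations. We give the order of the entire spectrum of the update and its dependence on the schedule.

**Data order and word expansions.** Order effects have been studied through Lie brackets (Sweeney, 2026) and subsequence counts (Guo et al., 2026). Our expansion is of word-series type (Murua & Sanz-Serna, 2017), with the iterated sums of Diehl et al. (2020) as coefficients. Such expansions give upper bounds, but lower bounds require their terms to be independent. Glückstad et al. (2025) study this independence for random neural vector fields. We prove it for the gradient fields of a single $\mu$P network, observed through any one layer. Reading eigenvalue orders from a sequence of ranks is familiar from flat limits of kernel matrices (Barthelmé & Usevich, 2021).

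**Table 1.** Singular values of the space-time feature matrix after $T$ steps.

| Schedule | Smallest, as $\eta\to0$ | $\sigma_{\lceil\sqrt T\rceil}$, for $\eta T$ a small constant |
|---|---|---|
| Full batch | $\Theta(\eta^T)$ | $\le\exp(-T^c)$ |
| Cycle of $q$ disjoint batches | $\Theta(\eta^{\lceil T/q\rceil})$ | $\le\exp(-T^c)$ |
| Random single samples | $\eta^{\Theta(\log T)}$ | $\exp(-\Theta(\log^2T))$ for most $\eta$ |

## 3 Preliminaries

Consider a multilayer perceptron with $L\ge2$ hidden layers and $m\ge2$ samples $(\xi_i,y_i)$, where $\xi_i\in\mathbb R^d$.

**The infinite-width network.** Layer $l$ is a space $H_l=L^2(\Omega_l)$. For $2\le l\le L$, let $G_l:H_{l-1}\to H_l$ and $\tilde G_l:H_l\to H_{l-1}$ be *isonormal*, meaning linear isometries with centered, jointly Gaussian images. Let $w_{\rm in}\in\mathbb R^d$ and $a_{\rm in}\in\mathbb R$ be standard Gaussians on $\Omega_1$ and $\Omega_L$. The two Gaussian families on each $\Omega_l$ are independent. They can be realized on disjoint coordinates of a countable Gaussian product space.

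The parameters $(w,W^2,\dots,W^L,a)$ are initialized at $w_{\rm in}$, $G_l+\tilde G_l^*$ and $a_{\rm in}$. The forward and backward passes are

$$
\begin{gathered}
h_i^1=w\cdot\xi_i,\qquad x_i^l=\phi(h_i^l),\qquad h_i^l=W^lx_i^{l-1},\qquad f_i=\langle a,x_i^L\rangle,\\
b_i^L=a,\qquad g_i^l=\phi'(h_i^l)b_i^l,\qquad b_i^{l-1}=(W^l)^*g_i^l .
\end{gathered}\tag{1}
$$

For a loss $\mathcal L$, put $\psi_i(f)=-\partial_f\mathcal L(f,y_i)$. A *step* with vector $\varepsilon\in\mathbb R^m$ sets $\gamma_i=\varepsilon_i\psi_i(f_i)$ and adds

$$
\sum_i\gamma_ig_i^1\xi_i\ \text{ to }w,\qquad
\sum_i\gamma_ig_i^l\otimes x_i^{l-1}\ \text{ to }W^l,\qquad
\sum_i\gamma_ix_i^L\ \text{ to }a. \tag{2}
$$

Suppose $v=\Phi(\zeta_1,\dots,\zeta_n)$, where $\Phi$ is smooth with polynomially bounded derivatives, $\zeta_j=\tilde G_lv_j$ for $j\in J$, and the other arguments are Gaussians independent of $\tilde G_l$. Gaussian integration by parts gives

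$$
\tilde G_l^*v=\sum_{j\in J}\mathbb E[\partial_j\Phi]\,v_j, \tag{3}
$$

and likewise for $G_l^*$. Thus $G_lv$ and $\tilde G_l^*v$ are the terms $\hat Z$ and $\dot Z$ of Yang & Hu (2021), and (1)–(2) is their $\mu$P limit. Our $h,x,b,g$ are their $Z^h,Z^x,Z^{dx},Z^{dh}$.

**Schedules.** A *checkpoint* is a state reached from initialization by finitely many arbitrary steps, possibly none. We give it time $0$. A *schedule* is a sequence of nonempty minibatches with indicator vectors $\beta_t\in\{0,1\}^m$, and SGD uses $\varepsilon_t=\eta\beta_t$. A schedule is *cyclic* if it repeats $q$ disjoint batches in a fixed order. Full-batch descent is cyclic with $q=1$.

The *space-time feature matrix* $X_T^l:\mathbb R^{m(T+1)}\to H_l$ has columns $x^l_{t,i}$ for $0\le t\le T$ and $1\le i\le m$. Its squared singular values are the eigenvalues of the space-time Gram matrix.

## 4 Main Results

The following assumptions hold throughout.

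**Assumption 4.1.** No two inputs are parallel or orthogonal. Each $\psi_i$ is real analytic, and $\psi_i(f_i)\ne0$ at time $0$.

**Assumption 4.2.** The activation is not affine, and $\sup|\phi^{(r)}|\le C^rr!$ for all $r\ge1$.

The condition on the inputs is generic when $d\ge2$. Sigmoid, tanh, SiLU and GELU satisfy Assumption 4.2, because their first derivatives are bounded and holomorphic in a strip.

**Definition 4.3 (Exponents of a schedule).** A *word* $u=\alpha_1\cdots\alpha_r$ is a sequence of nonzero multi-indices in $\mathbb N^m$. Its *weight* is $|u|=\sum_j|\alpha_j|$. Define $S_\emptyset=1$ and

$$
S_u(t)=\sum_{0\le s_1<\dots<s_r<t}\beta_{s_1}^{\alpha_1}\cdots\beta_{s_r}^{\alpha_r},
\qquad \mathcal P_k=\operatorname{span}\{S_u:|u|\le k\}.
$$

For $I\subseteq\{0,\dots,T\}$, let $r_k(I)$ be the dimension of $\mathcal P_k$ restricted to $I$, with $r_{-1}(I)=0$. The list $E(I)$ contains each $k\ge0$ exactly $r_k(I)-r_{k-1}(I)$ times.

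Choosing one sample from each of the first $t$ batches gives a word of weight $t$ whose sum vanishes before time $t$ and equals $1$ at time $t$. Hence $E(I)$ has $|I|$ entries, all at most $T$. Write $E=E(\{0,\dots,T\})$, let $e_{\max}$ be its largest entry, and put $I_i=\{t<T:\beta_{t,i}=1\}$. Every entry of every $E(I)$ is at most $e_{\max}$.

**Theorem 4.4 (Exact orders).** Fix a checkpoint and a schedule of length $T$, and let $\eta\downarrow0$.

1. In every layer, the singular values of $X_T^l$ are $\Theta(\eta^e)$, where $e$ runs through $E$ and each entry is used $m$ times.
2. For $2\le l\le L$, the update $W_T^l-W_0^l$ has rank $\sum_i|I_i|$. Its nonzero singular values are $\Theta(\eta^{2e+1})$, where $e$ runs through $E(I_1),\dots,E(I_m)$.

The implied constants may depend on the checkpoint and the schedule.

**Theorem 4.5 (Standard schedules).**

1. A cyclic schedule has $E=(\lceil t/q\rceil)_{t=0}^T$ and $E(I_i)=(0,1,\dots,|I_i|-1)$.
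2. For independent uniform batches of any fixed size $1\le B<m$, we have $\mathbb P(e_{\max}>k)\le T^2m^{-k}$. For random reshuffling with batch size one, the bound is $T^2(m!)^{-\lfloor k/m\rfloor}$.
3. Every schedule has $e_{\max}\ge\log_{2m}(T+1)$.

For example, successive epochs in a fixed order add singular values of orders $\eta,\eta^3,\eta^5,\dots$ to the weight update. With reshuffling, all its nonzero singular values have order $\eta^{O(\log T)}$ with high probability.

The next theorem shows that the separation does not come from the constants hidden in Theorem 4.4.

**Theorem 4.6 (Long runs).** There are constants $\tau,c,C>0$ such that the following holds in every layer, for training from initialization with $\eta T\le\tau$.

1. A cyclic schedule has $\sigma_j(X_T^l)\le C\sqrt T\exp(-j^c)$ for all $j$.
2. Every schedule has $\sigma_j(X_T^l)\le C\sqrt T\exp(-c\log^2j)$ for all $j$.
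3. Draw one uniform sample independently at each step, and independently draw $\eta$ uniformly from $[\tau/(2T),\tau/T]$. For $\rho\in(0,1)$ and $T\ge T_0(\rho)$, with probability at least $1-\rho$,
$$
\sigma_j(X_T^l)\ge\exp(-C\rho^{-1}\log^2T)\qquad\text{for all }j\le T/(\log T)^C .
$$

At the precision in part 3, a cyclic run has numerical rank $(\log T)^{O(1)}$, while the random run has nearly linear rank. By part 2, the order $\log^2T$ is optimal.

**Corollary 4.7.** For training from initialization with $\eta T\le\tau$, we have $\sigma_j(W_T^l-W_0^l)\le C\exp(-c\log^2j)$, uniformly in $T$. For cyclic schedules the bound improves to $C\exp(-j^c)$.

## 5 Key Techniques and Analysis

### 5.1 Technical Challenges

1. **Cancellation at high order.** Independence for every $\eta>0$ does not determine the order at which a determinant vanishes. We must exclude every linear relation among the Taylor coefficients of the features.
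2. **Unbounded hidden variables.** The initial weight operators are bounded on $L^2$, but Taylor coefficients involve long products of unbounded variables. Long runs require control of these products at growing order.

### 5.2 The Word Expansion

The features have the asymptotic expansion

$$
x^l_{t,i}\sim\sum_u\eta^{|u|}S_u(t)\,x_i^l[u], \tag{4}
$$

where the coefficients $x_i^l[u]$ do not depend on the schedule. We prove that they are all linearly independent. Above the first layer, each coefficient contains a fresh Gaussian variable. In the first layer only some do, and a product identity for iterated sums supplies the remaining independence. All cancellations in (4) therefore come from the schedule.

### 5.3 From Small Steps to Long Runs

We construct a size functional that controls both products and the weight operators. It shows that an expansion of order $K$ is accurate over a training time $K^{-C}$, which gives the upper bounds. For the lower bound, integrality of the sums $S_u(t)$ bounds the leading coefficient of a Gram determinant from below. A classical estimate for bounded holomorphic functions transfers this bound to most learning rates.

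## 6 Conclusion and Future Work

The minibatch schedule alone determines the order in $\eta$ of every new feature direction, and random sampling creates far more directions at a given precision than full-batch descent. Our long-run results concern a sufficiently small constant training time, and their lower bound concerns batch size one and most learning rates. Removing these restrictions remains open, as does the effect of the additional directions on generalization.

## References

- Barthelmé, S., Usevich, K. (2021). Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.*
- Bordelon, B., Pehlevan, C. (2022). Self-consistent dynamical field theory of kernel evolution in wide neural networks. *NeurIPS*.
- Celentano, M., Cheng, C., Montanari, A. (2021). The high-dimensional asymptotics of first order methods with random data. Preprint.
- Chen, Z., Yang, G., Zhao, Q., Gu, Q. (2025). Global convergence and rich feature learning in $L$-layer infinite-width neural networks under $\mu$P parametrization. *ICML*.
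- Chizat, L., Colombo, M., Fernández-Real, X., Figalli, A. (2024). Infinite-width limit of deep linear neural networks. *Comm. Pure Appl. Math.*
- Diehl, J., Ebrahimi-Fard, K., Tapia, N. (2020). Time-warping invariants of multidimensional time series. arXiv:1906.05823.
- Glückstad, M., Muca Cirone, N., Teichmann, J. (2025). Signature reconstruction from randomized signatures. arXiv:2502.03163.
- Guo, J., Yang, J., Sun, Y., Prinz, F. B. (2026). Matching subsequence counts does not determine whether a network learns. arXiv:2612.36159.
- Jacot, A., Gabriel, F., Hongler, C. (2018). Neural tangent kernel. *NeurIPS*.
- Lauditi, C., Pehlevan, C., Bordelon, B. (2026). Spectral dynamics in deep networks. arXiv:2605.07870.
- *Maximal-update limits of neural networks: Operator representations, sample path regularity and uniform coupling bounds* (2026). arXiv:2612.28452.
- Murua, A., Sanz-Serna, J. M. (2017). Word series for dynamical systems and their numerical integrators. *Found. Comput. Math.*
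- Sweeney, J. (2026). The geometry of sequential learning. arXiv:2606.24993.
- Xu, A. S., Yaras, C., Asato, M., Qu, Q., Balzano, L. (2026). Emergent low-rank training dynamics in MLPs with smooth activations. arXiv:2602.06208.
- Yang, G., Hu, E. J. (2021). Tensor Programs IV: Feature learning in infinite-width neural networks. *ICML*.
- Yang, G., Littwin, E. (2023). Tensor Programs IVb: Adaptive optimization in the infinite-width limit. Preprint.

## Appendix A: Independence of the Word Coefficients

Let $M_u$ be the sum $S_u$ with formal variables $\varepsilon_s$ in place of $\beta_s$. As series in $\varepsilon_0,\varepsilon_1,\dots$, the $M_u$ are linearly independent, and their span is closed under multiplication. We write $j$ for the $j$th unit multi-index, so $uj$ is $u$ followed by that letter. A word is *simple* if all its letters are unit multi-indices.

**Lemma A.1.** Each variable $z_t$ in (1) is a smooth function of $\varepsilon_0,\dots,\varepsilon_{t-1}$ with values in every $L^p$, $p<\infty$. Its Taylor series is $\sum_uM_u(t)z[u]$, where $z[u]$ does not depend on $t$.

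*Proof.* By (3) and induction, each variable has the form $\Phi(\lambda(\varepsilon),\zeta(\varepsilon))$. Here $\Phi$ is smooth with polynomially bounded derivatives, and $\lambda$ is smooth and deterministic. The list $\zeta$ consists of initial Gaussians and isonormal images of earlier variables. These images are smooth in $L^2$, hence in every $L^p$ by equivalence of Gaussian moments. So the variable and the expectations in (3) are smooth.

A step with $\varepsilon_s=0$ changes nothing. The coefficient of $\varepsilon_{s_1}^{\alpha_1}\cdots\varepsilon_{s_r}^{\alpha_r}$ therefore depends only on the word $\alpha_1\cdots\alpha_r$. ∎

**Lemma A.2.**

(a) For each $r\ge0$, the function $\phi^{(r)}$ has at most countably many zeros, and the functions $w\mapsto\phi^{(r)}(w\cdot\xi_i)$ are linearly independent.

(b) Every $M_v$ with $v\ne\emptyset$ is a linear combination of nonempty products of series $M_{uj}$.

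(c) Let $G$ be isonormal, and let $\mathcal V$ be a finite-dimensional subspace of its domain. Let $\mathcal F$ be generated by $G\mathcal V$ and a family independent of $G$. For $\mathcal F$-measurable $A_\nu,B\in L^4$,
$$
\operatorname{dist}\Big(\sum_\nu A_\nu Gv_\nu+B,\ L^2(\mathcal F)\Big)^2
=\mathbb E\operatorname{dist}\Big(\sum_\nu A_\nu v_\nu,\ \mathcal V\Big)^2 .
$$

*Proof.* (a) The activation is analytic and is not a polynomial. To isolate term $i$ of a relation, differentiate once for each $j\ne i$, in a direction orthogonal to $\xi_j$ but not to $\xi_i$.

(b) Write $M_uM_j=\sum_vn_vM_v$. For $\alpha\ne0$, comparing increments in $t$ gives
$$
M_{u(\alpha+j)}=M_{u\alpha}M_j-M_{u\alpha j}-\sum_vn_vM_{v\alpha},
$$
where $\alpha+j$ is a single letter. Induct on the weight of the last letter.

(c) Both sides equal the expected conditional variance given $\mathcal F$. ∎

Put $\hat g_i^l=\psi_i(f_i)g_i^l$. Its coefficient $\hat g_i^l[u]$ equals $\psi_i(f_{0,i})g_i^l[u]$ plus a deterministic combination of the $g_i^l[v]$ with $|v|<|u|$. By Assumption 4.1, this change of variables is invertible.

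**Proposition A.3.** At any checkpoint and in every layer, each of the families $\{x_i^l[u]\}_{u,i}$ and $\{\hat g_i^l[u]\}_{u,i}$ is linearly independent.

*Proof.* Delete all pretraining steps with $\gamma=0$, and let initialization have time $-P$. For $-P\le k\le0$, the variables of *level* $k$ are those at time $k$. For $k\ge1$, they are the word coefficients of weight $k$.

Let $\mathcal X_k^l$ and $\mathcal Y_k^l$ be the spans of the $x^l$ and $g^l$ variables of level at most $k$. Let $\mathcal F^l(j,k)$ be generated by $G_l\mathcal X_j^{l-1}$ and $\tilde G_{l+1}\mathcal Y_k^{l+1}$. For $l=1$, replace the first family by $w_{\rm in}$. For $l=L$, replace the second by $a_{\rm in}$.

At level $k$, the variables $h^l,x^l$ are $\mathcal F^l(k,k-1)$-measurable, the variables $b^l,g^l$ are $\mathcal F^l(k,k)$-measurable, and

$$
h^l-G_lx^{l-1}\in\mathcal Y^l_{k-1},\qquad
b^{l-1}-\tilde G_lg^l\in\mathcal X_k^{l-1}\qquad(l\ge2). \tag{5}
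$$

These facts follow together by induction in the order of computation, using two observations.

- If $v$ is $\mathcal F^l(j,k)$-measurable, then $G_l^*v\in\mathcal X_j^{l-1}$ and $\tilde G_{l+1}^*v\in\mathcal Y_k^{l+1}$. Indeed, the Gaussian images of the orthogonal complements are centered and independent of $v$.
- The updates (2) contribute only earlier levels, since each update after time $0$ carries a factor $\varepsilon$.

For a word of positive weight, the chain rule gives

$$
\begin{aligned}
x_i[u]&=\phi'(h_{0,i})h_i[u]+\cdots,\\
g_i[u]&=\phi'(h_{0,i})b_i[u]+b_{0,i}\phi''(h_{0,i})h_i[u]+\cdots,
\end{aligned}\tag{6}
$$

where the omitted terms are functions of lower-level variables.

We now show, by induction on $k$, that the level-$k$ variables $x^l$ are independent modulo $\mathcal X^l_{k-1}$, and that the level-$k$ variables $g^l$ are independent modulo $\mathcal Y^l_{k-1}$.

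**Step 1: features in the first layer.** The vector consisting of $w_{\rm in}$ and all $g^1$ variables of level below $k$ has a density. To see this, add the levels $j<k$ one at a time. By (5) and (6), each new variable is
$$
\phi'(h^1_{\min(j,0),i})\,\tilde G_2g^2+\text{an }\mathcal F^1(j,j-1)\text{-measurable term}.
$$
The argument of $\phi'$ is a nonzero linear function of the variables already listed, so the multiplier is nonzero almost surely. By the induction hypothesis for $g^2$, the new block is conditionally a nondegenerate Gaussian.

Every $x^1$ variable of level at most $k$ is an analytic function of this vector. An almost sure linear relation among these variables is therefore an identity in free real variables.

If $k=-P$, Lemma A.2(a) applies directly. If $-P<k\le0$, choose $j$ with $\gamma_{k-1,j}\ne0$, and differentiate the relation in $g^1_{k-1,j}$. Its level-$k$ coefficients $\lambda_i$ satisfy
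$$
\sum_i\lambda_i\langle\xi_i,\xi_j\rangle\phi'(w_k\cdot\xi_i)=0\qquad\text{for all }w_k\in\mathbb R^d,
$$
so they vanish.

If $k\ge1$, use the $\hat g^1_j[u]$ as free variables in place of the $g^1_j[u]$. The Taylor series of $x^1_i$ is
$$
\sum_{r\ge0}\frac{\phi^{(r)}(w_0\cdot\xi_i)}{r!}
\Big(\sum_{u,j}\langle\xi_i,\xi_j\rangle M_{uj}\,\hat g_j^1[u]\Big)^r .
$$
Let $\lambda_i$ be the linear functional sending $M_v$ to the coefficient of $x_i^1[v]$ in the relation. For $r\ge1$, extract the monomial $\prod_{p=1}^r\hat g^1_{j_p}[u_p]$, to which negative levels do not contribute. We obtain
$$
\sum_i\phi^{(r)}(w_0\cdot\xi_i)\,
\Big(\prod_p\langle\xi_i,\xi_{j_p}\rangle\Big)\,
\lambda_i\Big(\prod_pM_{u_pj_p}\Big)=0 .
$$
By Assumption 4.1 and Lemma A.2(a), each $\lambda_i$ annihilates every such product. By Lemma A.2(b), it annihilates every $M_v$ with $v\ne\emptyset$.

**Step 2: features in the remaining layers.** Proceed upward in $l$, conditioning on $\mathcal F^l(k-1,k-1)$. For $k\le0$, equation (5) makes $(h^l_{k,i})_i$ conditionally a nondegenerate Gaussian. Thus no nontrivial combination of the $\phi(h^l_{k,i})$ is conditionally constant.

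For $k\ge1$, the variable $x_i^l[u]$ is $\phi'(h^l_{0,i})G_lx_i^{l-1}[u]$ plus a measurable term. The multiplier is nonzero almost surely, so Lemma A.2(c) applies.

**Step 3: gradients in the last layer.** First, $a_k$ is nonzero in $H_L$ for $k\le0$. This is clear for $k=-P$. For $k>-P$, the variable $a_{k-1}$ is $\mathcal F^L(k-2,k-2)$-measurable, while $a_k-a_{k-1}$ is not, by Step 2.

Condition on $\mathcal F^L(k-1,k-1)$. For $k\le0$, apply the argument of Step 2 to $a_k\phi'(h^L_{k,i})$ on the event $a_k\ne0$. For $k\ge1$, the variable $g_i^L[u]$ is $a_0\phi''(h^L_{0,i})G_Lx_i^{L-1}[u]$ plus a measurable term. Apply Lemma A.2(c).

**Step 4: gradients in the remaining layers.** Proceed downward in $l$. Each level-$k$ variable $g^l$ is $\phi'(h^l_{\min(k,0),i})\tilde G_{l+1}g^{l+1}$ plus an $\mathcal F^l(k,k-1)$-measurable term. Lemma A.2(c) completes the induction. ∎

We also need a quantitative version for simple words.

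**Proposition A.4.** Start from initialization. For all coefficients with $\sum\lambda_{u,i}^2=1$,
$$
\operatorname{dist}\Big(\sum_{u\text{ simple},\,|u|=k}\ \sum_i\lambda_{u,i}x_i^l[u],\
\operatorname{span}\{x_i^l[v]:v\text{ simple},\ |v|<k\}\Big)\ge c^{k+1}.
$$

*Proof.* Repeat the preceding construction using only simple words. This is consistent because every divisor of a monomial with a simple word also has a simple word. Let $s_k(x^l)$ be the minimum distance in the statement, and define $s_k(g^l)$ similarly. These numbers are positive at $k=0$.

For $k\ge1$, the multipliers in Steps 2–4 belong to a fixed finite family of nonzero variables. Lemma A.2(c) gives
$$
s_k(x^l)\ge cs_k(x^{l-1}),\qquad s_k(g^L)\ge cs_k(x^{L-1}),\qquad s_k(g^l)\ge cs_k(g^{l+1}).
$$

For the first layer, condition on $\mathcal F^1(k-1,k-2)$. Up to a measurable term, a level-$k$ combination is $\sum_{u,j}A_{u,j}\tilde G_2g_j^2[u]$, where $|u|=k-1$ and
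$$
A_{u,j}=\psi_j(f_{0,j})\phi'(h^1_{0,j})\sum_i\lambda_{uj,i}\langle\xi_i,\xi_j\rangle\phi'(h^1_{0,i}).
$$
By Lemma A.2(a), $\mathbb EA_{u,j}^2\ge c\sum_i\lambda_{uj,i}^2$. Hence $s_k(x^1)\ge cs_{k-1}(g^2)$, and iteration proves the claim. ∎

## Appendix B: Proofs of Theorems 4.4 and 4.5

**Proof of Theorem 4.4.** Take $K=2T+1$. For a set $I$ of times, let
$$
S_I(\eta)=\big(\eta^{|u|}S_u(t)\big)_{|u|\le K,\ t\in I}.
$$
Then $S_I^\top S_I=\sum_k\eta^{2k}A_k$, where $A_k\succeq0$ and $A_0+\dots+A_k$ has rank $r_k(I)$. For $\eta\le1$, this matrix dominates $\eta^{2k}(A_0+\dots+A_k)$. Its quadratic form is $O(\eta^{2k})$ on the kernel of $A_0+\dots+A_{k-1}$. By the min–max principle, the singular values of $S_I$ are $\Theta(\eta^e)$ for $e\in E(I)$.

Let $J_l$ and $\hat J_l$ have columns $x_i^l[u]$ and $\hat g_i^l[u]$, respectively, for $|u|\le K$. They do not depend on $\eta$, and they are injective by Proposition A.3. Lemma A.1 and (2) give
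$$
\begin{aligned}
X_T^l&=J_l\Big(\bigoplus_iS_{\{0,\dots,T\}}\Big)+O(\eta^{K+1}),\\
W_T^l-W_0^l&=\eta\,\hat J_l\Big(\bigoplus_iS_{I_i}S_{I_i}^\top\Big)J_{l-1}^*+O(\eta^{K+2}).
\end{aligned}
$$
The fixed injective maps change singular values by bounded factors. The remainders are smaller than every claimed order, since all entries of $E(I)$ are at most $T$. Finally, (2) bounds the rank of the update by $\sum_i|I_i|$. ∎

**Proof of Theorem 4.5.** *Part 1.* We claim that $\mathcal P_k$ consists of the functions whose increments agree, on each residue class modulo $q$, with a polynomial of degree below $k$. Such functions are polynomials of degree at most $k$ on each class, and they include all polynomials in $t$ of degree at most $k$.

The claim follows by induction from
$$
S_{u\alpha}(t+1)-S_{u\alpha}(t)=\beta_t^\alpha S_u(t).
$$
Indeed, $\beta_t^\alpha$ is either zero or the indicator of a residue class, and every class occurs with $|\alpha|=1$. The classes in $\{0,\dots,T-1\}$ differ in size by at most one. Hence $r_k(\{0,\dots,T\})=1+\min(T,qk)$ and $r_k(I_i)=\min(|I_i|,k+1)$.

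*Part 2.* Work in the tensor algebra of $\mathbb R^m$, truncated above degree $k$. The coordinates of the invertible element
$$
\Gamma_t=(1+\beta_0)\cdots(1+\beta_{t-1})
$$
are the sums $S_u(t)$ for simple words. If $e_{\max}>k$, some $\Gamma_t$ is a linear combination of earlier ones. This forces $t>k$, since $\Gamma_t$ has degree exactly $t$ when $t\le k$.

Multiply the relation on the left by $\Gamma_{t-k}^{-1}$ and take the degree-$k$ component. The terms with times from $t-k$ to $t-1$ disappear. Consequently $\beta_{t-k}\otimes\cdots\otimes\beta_{t-1}$ lies in a subspace of dimension at most $T$ that is determined by $\beta_0,\dots,\beta_{t-k-1}$.

For uniform batches of size $B<m$, the matrix $\Sigma=\mathbb E\beta\beta^\top$ is invertible, and symmetry gives $\beta^\top\Sigma^{-1}\beta=m$. Thus $v=\bigotimes_s\Sigma^{-1/2}\beta_s$ satisfies $\mathbb Evv^\top=I$ and $|v|^2=m^k$. For any fixed subspace $\mathcal V$,
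$$
m^k\,\mathbb P(v\in\mathcal V)\le\mathbb E|\operatorname{proj}_{\mathcal V}v|^2=\dim\mathcal V.
$$

Under reshuffling, the tensor is a standard basis vector. Each value has conditional probability at most $(m!)^{-\lfloor k/m\rfloor}$, and the subspace contains at most $T$ such vectors. A union bound over $t$ finishes both cases.

*Part 3.* There are at most $2^{j-1}m^j$ words of weight $j\ge1$. Hence $\dim\mathcal P_k\le(2m)^k$. ∎

## Appendix C: Proofs of Theorem 4.6 and Corollary 4.7

We need three lemmas. The first uses a response-function bootstrap of the kind familiar from dynamical mean field theory (for example, Celentano et al., 2021).

Consider a run from initialization with $\eta T\le\tau\le1$. Put $U^l_{t,i}=G_lx^{l-1}_{t,i}$ and $V^l_{t,i}=\tilde G_{l+1}g^{l+1}_{t,i}$, with $U^1_{t,i}=w_{\rm in}\cdot\xi_i$ and $V^L_{t,i}=a_{\rm in}$. By (3), each layer satisfies

$$
h_{t,i}=U_{t,i}+\sum_{s<t,\,j}A_{ti,sj}\,g_{s,j},\qquad
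b_{t,i}=V_{t,i}+\sum_{s\le t,\,j}B_{ti,sj}\,x_{s,j}. \tag{7}
$$

We regard its variables as functions of the separate arguments $U_{s,j},V_{s,j}$. The deterministic coefficients are

$$
\begin{aligned}
A^{l+1}_{ti,sj}&=\mathbb E\frac{\partial x^l_{t,i}}{\partial V^l_{s,j}}+\gamma_{s,j}\langle x^l_{s,j},x^l_{t,i}\rangle,
& A^1_{ti,sj}&=\gamma_{s,j}\langle\xi_i,\xi_j\rangle,\\
B^{l-1}_{ti,sj}&=\mathbb E\frac{\partial g^l_{t,i}}{\partial U^l_{s,j}}+1_{s<t}\gamma_{s,j}\langle g^l_{s,j},g^l_{t,i}\rangle,
& B^L_{ti,sj}&=1_{s<t}\gamma_{s,j}.
\end{aligned}\tag{8}
$$

**Lemma C.1.** If $\tau$ is sufficiently small, every variable $z\in\{h,x,b,g\}$ of the run satisfies
$$
\|z\|_p\le C\sqrt p\quad(p\ge2),\qquad \Big\|\sum_\zeta|\partial_\zeta z|\Big\|_2\le C,
$$
where $\zeta$ ranges over the arguments $U,V$.

*Proof.* Suppose the parameters are within distance $1$ of initialization, in $L^2$ or operator norm as appropriate. Then (1) bounds every $L^2$ norm by $C$, so $|\gamma_{t,i}|\le C\eta$ and a step moves the parameters by at most $C\eta$. For small $\tau$, these bounds persist throughout the run.

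Now suppose the rows computed so far in one layer satisfy
$$
|A_{ti,sj}|\le\kappa\eta,\qquad\sum_{s,j}|B_{ti,sj}|\le\kappa',
$$
where $\kappa,\kappa'\ge1$ and $\kappa\kappa'\tau$ is small. The constants below do not depend on $\kappa,\kappa'$. Taking norms in (7) gives $\|h\|_p\le C\sqrt p$ and $\|b\|_p\le C\kappa'\sqrt p$.

Differentiate (7), use $|\partial g|\le C|\partial b|+C|b||\partial h|$, and apply the discrete Gronwall inequality. This gives
$$
\Big|\frac{\partial h_{t,i}}{\partial V_{s,j}}\Big|\le C\kappa\eta\,\mathcal E,\qquad
\sum_{s,j}\Big|\frac{\partial h_{t,i}}{\partial U_{s,j}}\Big|\le\mathcal E,\qquad
\sum_{s,j}\Big|\frac{\partial g_{t,i}}{\partial U_{s,j}}\Big|\le C(\kappa'+|b_{t,i}|)\mathcal E,
$$
where
$$
\mathcal E=\exp\Big(C\kappa\eta\sum_{s<t,\,j}(\kappa'+|b_{s,j}|)\Big).
$$
Jensen's inequality over $(s,j)$ and the sub-Gaussian bound on $b$ give $\|\mathcal E\|_4\le2$.

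By (8), the next row of $A^{l+1}$ has entries at most $C\kappa\eta$, and the next row of $B^{l-1}$ has absolute sum at most $C\kappa'$. Choose $\kappa=C^l$ and $\kappa'=C^{L-l+1}$ in layer $l$, and then choose $\tau$ small. Induction in the order of computation establishes all these bounds. Summing the $V$-derivatives over at most $m(T+1)$ arguments and using (7) gives the remaining derivative estimates. ∎

**Lemma C.2.** For each $K\ge2$ there is $\Lambda=K^{C}$ with the following property. Take any state of the run as checkpoint. Let $x^{(k)}$ be the degree-$k$ Taylor term of a later feature in the intervening step vectors, and put $\delta=\sum_{s,j}|\varepsilon_{s,j}|$. For all complex step vectors,
$$
\|x^{(k)}\|_2\le\Lambda(\Lambda\delta)^k\qquad(k\le K).
$$
For the actual steps of the run, if $\Lambda\delta\le1/2$, then
$$
\Big\|x-\sum_{k\le K}x^{(k)}\Big\|_2\le(\Lambda\delta)^K .
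$$

*Proof.* **Step 1: a size functional.** An *expression* is a representation $v=\Phi(\zeta_1,\dots,\zeta_n)$ with $\Phi$ as in (3). Each argument is either *old*, meaning one of the $U,V$ up to the checkpoint, or *new*, meaning an isonormal image of an earlier expression $v_j$.

Put $Q=4(K+1)^2$. For $0\le\nu\le K+1$, define recursively on expressions
$$
N_\nu(v)=\|v\|_{Q/\nu}+\Big\|\sum_j\omega_j|\partial_j\Phi|\Big\|_{(1/2+\nu/Q)^{-1}},
$$
where $Q/0=\infty$. The weight $\omega_j$ is $1$ for an old argument and $N_\nu(v_j)$ for a new one.

This functional is subadditive, is nonincreasing in $\nu$, and dominates the $L^{4(K+1)}$ norm. The product rule and Hölder's inequality give
$$
N_{\nu+\nu'}(vv')\le N_\nu(v)N_{\nu'}(v').
$$
By Lemma C.1, variables up to the checkpoint have $N_1\le CK$, and $N_0(\phi^{(r)}(h))\le C^rr!$ for $r\ge1$.

If $W$ is a hidden weight operator at the checkpoint, or its adjoint, then
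$$
N_\nu(Wv)\le CK\,N_\nu(v)\qquad(\nu\ge1). \tag{9}
$$
To verify this, split $Wv$ into three terms.

- The Gaussian term has size at most $C\sqrt Q\|v\|_2+N_\nu(v)$.
- The term (3) has size at most $\sum_j\mathbb E|\partial_j\Phi|\,N_\nu(v_j)$, and $N_\nu(v_j)\le CK\omega_j$ for both kinds of argument.
- The accumulated updates have size at most $CK\|v\|_2\sum_{s,j}|\gamma_{s,j}|\le CK\|v\|_2$.

**Step 2: Taylor coefficients.** Fix the magnitudes $|\varepsilon_{s,j}|$ with total $\delta_0=K^{-C_0}$. For a series $F=\sum_\mu F_\mu\varepsilon^\mu$ truncated above degree $K$, put
$$
[F]_\iota=\sum_\mu N_{|\mu|+\iota}(F_\mu)\,|\varepsilon^\mu|,\qquad\iota\in\{0,1\}.
$$
Then $[FF']_\iota\le[F]_0[F']_\iota$ and $[\varepsilon_{s,j}F]_0\le|\varepsilon_{s,j}|[F]_1$. Also, $[\langle F,F'\rangle]_0\le[F]_1[F']_1$.

Let $\Delta$ denote change since the checkpoint, and set $D=(C_1K)^{L+1}$. Suppose all earlier steps satisfy $[x]_1,[g]_1\le D$ and $[\psi(f)]_0\le C$. By (2),
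$$
[\Delta h^1]_0,\ [\Delta a]_0\le CD\delta_0,\qquad
[\Delta W\,F]_0\le CD^2\delta_0[F]_1,
$$
and the last bound also holds for the adjoint. By (9) and Assumption 4.2,
$$
[\Delta h^l]_0\le CK[\Delta x^{l-1}]_0+CD^2\delta_0[x^{l-1}]_1,\qquad
[\Delta x^l]_0\le\sum_{r\ge1}\big(C[\Delta h^l]_0\big)^r .
$$

Thus all forward changes, including $\Delta f$, have size at most $K^C\delta_0$, with $C$ independent of $C_0$. For large $C_0$, this gives $[h]_1,[x]_1\le CK$ and $[\phi'(h)]_0,[\psi(f)]_0\le C$. The backward pass loses at most a factor $CK$ per layer, so $[b]_1,[g]_1\le D$. Choosing $C_1$ first and then $C_0$ closes the induction. Homogeneity proves the first assertion.

**Step 3: the remainder.** Write $\bar z$ for the degree-$K$ Taylor polynomial of a variable, including $f$ and $\psi(f)$. Write each $\Delta W$ in (1) as its sum of rank-one updates. For $\delta\le K^{-C}$, the barred variables satisfy the resulting equations up to $L^2$ errors
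$$
\varrho=(K^C\delta)^{K+1}.
$$

Indeed, replace $\phi$, $\phi'$ and $\psi$ by their degree-$K$ Taylor polynomials at the checkpoint. For $\phi$ and $\phi'$, this costs at most $C^{K+1}\|\Delta\bar h\|_{4(K+1)}^{K+1}$ in $L^4$. The same scalar estimate applies to $\psi$, and $\|\bar b\|_4\le D$. Each equation is now polynomial in $\varepsilon$ and holds through degree $K$. By Step 2 and Hölder's inequality, the $L^2$ norms of its monomials sum to at most $K^C$ at total radius $\delta_0$. The terms of higher degree therefore contribute at most $K^C(\delta/\delta_0)^{K+1}$.

Let $\mathfrak e$ be the largest $L^2$ error $\|z-\bar z\|_2$ over the time window. All true and barred variables have $L^2$ norm at most $C$. Hence the sums of updates have error at most $C\delta\mathfrak e$, and the forward variables have error at most $C(\varrho+\delta\mathfrak e)$.

For the backward pass, split according to whether $|b|\le R$. Lemma C.1 gives, for $R\ge1$,
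$$
\|\phi'(h)b-\phi'(\bar h)\bar b\|_2\le C\|b-\bar b\|_2+CR\|h-\bar h\|_2+Ce^{-R^2/C}.
$$
It follows that $\mathfrak e\le CR(\varrho+\delta\mathfrak e)+Ce^{-R^2/C}$. Take $R=C\sqrt{K\log(1/\delta)}$, so that the last term is at most $\varrho$. For a sufficiently large exponent in $\Lambda$, we have $CR\delta\le1/2$ and hence $\mathfrak e\le CR\varrho\le(\Lambda\delta)^K$. ∎

The last lemma is a classical estimate of Cartan type.

**Lemma C.3.** If a polynomial $F$ satisfies $|F|\le1$ on the unit disc and $F(0)\ne0$, then
$$
\int_0^{1/2}\log\frac1{|F(s)|}\,ds\le C\log\frac1{|F(0)|}.
$$

*Proof.* Factor $F$ into a finite Blaschke product and a function that is zero-free in the disc and bounded by $1$. Harnack's inequality handles the latter. For each zero $z$ in the disc,
$$
\int_0^{1/2}\log\Big|\frac{1-\bar zs}{s-z}\Big|\,ds\le C(1-|z|)\le C\log\frac1{|z|}.
$$
For $|z|\le3/4$, this holds because the integral is uniformly bounded. For $|z|>3/4$, use that the squared ratio equals $1+(1-|z|^2)(1-s^2)/|s-z|^2$. Sum over the factors. ∎

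**Proof of Theorem 4.6.** *Parts 1 and 2.* Split $\{0,\dots,T\}$ into at most $n$ consecutive blocks, each spanning at most $T/n$ steps. Expand each block to degree $K$ at its first state. Within a block, $\delta\le m/n$, and the Taylor polynomials span a space of dimension at most $m\dim\mathcal P_K$, computed for the shifted schedule. Lemma C.2 therefore gives
$$
\sigma_j(X_T^l)\le\sqrt{m(T+1)}\,(\Lambda m/n)^K
$$
whenever $\Lambda m/n\le1/2$ and $nm\dim\mathcal P_K<j$ for every block.

Take $n=\lceil\sqrt j\rceil$. For cyclic schedules, $\dim\mathcal P_K\le mK+1$, and we choose $K=\lceil j^c\rceil$ with $c$ small. In general, $\dim\mathcal P_K\le(2m)^K$, and we choose $K=\lfloor\frac13\log_{2m}j\rfloor$. These choices prove both bounds for large $j$. The estimate $\sigma_1\le C\sqrt T$ covers the remaining $j$.

*Part 3.* Set
$$
K=\lceil\log^3T\rceil,\quad T'=\lfloor T/(4\Lambda)\rfloor,\quad N=m(T'+1),\quad r=2\tau/T,\quad k_0=\lceil3\log_mT\rceil .
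$$
For large $T$ we have $k_0\le K$. By Theorem 4.5, with probability at least $1-1/T$ the first $T'$ steps have $e_{\max}\le k_0$. Fix such a schedule.

Let $\bar X(z)$ have columns $\sum_{|u|\le K}z^{|u|}S_u(t)x_i^l[u]$ for $t\le T'$. Define the polynomial
$$
\mathcal D(z)=\det\big(\bar X(z)^\top\bar X(z)\big),
$$
using the bilinear extension of the inner product. For $|z|\le r$, Lemma C.2 bounds each column by $2\Lambda$. Cauchy–Binet and Hadamard's inequality then give $|\mathcal D(z)|\le(2\Lambda)^{2N}$.

We next bound the lowest nonzero coefficient of $\mathcal D$. The lattices
$$
\mathcal Z_k=\{n\in\mathbb Z^{T'+1}:n\perp\mathcal P_{k-1}\}
$$
decrease from $\mathcal Z_0=\mathbb Z^{T'+1}$ to $\mathcal Z_{k_0+1}=0$, with torsion-free quotients. Choose $\mathcal B_k\subset\mathcal Z_k$ representing a basis of $\mathcal Z_k/\mathcal Z_{k+1}$. The union of these sets is a basis of $\mathbb Z^{T'+1}$, so the corresponding column operations leave $\mathcal D$ unchanged.

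For batch size one, the sum $S_u$ of a nonsimple word is either zero or the sum of a simple word of smaller weight. Thus the transformed column indexed by $n\in\mathcal B_k$ and $i$ is
$$
z^k\Big(\sum_{u\text{ simple},\,|u|=k}\langle n,S_u\rangle\,x_i^l[u]+O(z)\Big).
$$
The integer vectors $(\langle n,S_u\rangle)_u$, for $n\in\mathcal B_k$, are linearly independent. Their Gram determinant is therefore at least $1$. Orthogonalizing the leading columns in increasing order of $k$ and applying Proposition A.4 gives
$$
\mathcal D(z)=z^{n_0}\big(\mathcal D_0+O(z)\big),\qquad n_0\le2Nk_0,\qquad\mathcal D_0\ge c^{2N(k_0+1)} .
$$

By the maximum principle, the polynomial $F(s)=\mathcal D(rs)s^{-n_0}(2\Lambda)^{-2N}$ is bounded by $1$ on the unit disc. It satisfies $\log(1/|F(0)|)\le CN\log^2T$. Since $\eta/r$ is uniform on $[1/4,1/2]$, Lemma C.3 and Markov's inequality give
$$
\mathcal D(\eta)\ge\exp(-C\rho^{-1}N\log^2T)
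$$
in all layers, with probability at least $1-\rho/2$.

Now $\mathcal D(\eta)$ is the product of the $N$ squared singular values of $\bar X(\eta)$, and each singular value is at most $2\Lambda\sqrt N$. Therefore
$$
\sigma_{\lceil N/2\rceil}(\bar X(\eta))\ge\exp(-C\rho^{-1}\log^2T).
$$
By Lemma C.2, $\|X^l_{T'}-\bar X(\eta)\|\le\sqrt N\,2^{-K}$, which is negligible for $T\ge T_0(\rho)$. Appending the remaining columns cannot decrease any singular value. Finally, $N/2\ge T/(\log T)^C$. ∎

**Proof of Corollary 4.7.** By (2), $W_T^l-W_0^l=Y(X_T^{l-1})^*$, where $Y$ has columns $\gamma_{t,i}g^l_{t,i}$ for $t<T$ and zero columns for $t=T$. Its operator norm is at most $C\eta\sqrt T$. Apply parts 1 and 2 of Theorem 4.6 and use $\eta T\le\tau$. ∎
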